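# Higher-Order All-Pass Filtering: A Sharp Privacy-Utility Threshold for Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

All-pass filtering changes the path of a time series while keeping its autocovariances. McElroy, Roy and Hore, who proposed it as a privacy mechanism, asked for an analogue that keeps higher-order structure. We determine when such an analogue exists. For a class of stationary series that includes nonlinear and non-Gaussian models, the sample moments of order $k\ge3$ at lags below $L$, in a sample of length $T$, can be preserved with vanishing leakage per observation if and only if $L^{k-1}/T\to0$. Below this threshold there is a private surrogate with exactly the law of the data. When $L^{k-1}/T\to\infty$, every short-memory surrogate that preserves the spectrum and these moments is a patchwork of copied segments. Moreover, any release that preserves the moments discloses the path to an attacker holding a correlated series, however weak the correlation.

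## 1 Introduction

An agency that publishes a time series must conceal its values while retaining its dynamics. Additive noise does the second job poorly, because it distorts serial dependence. McElroy, Roy and Hore [15] therefore proposed the FLIP mechanism, an all-pass filter that leaves the spectral density unchanged. They measured privacy by how little the release helps an attacker who already holds a correlated series. A multivariate version appears in [11].

These guarantees concern second moments. Asymmetric cycles, time irreversibility and volatility clustering are recorded in higher moments, or equivalently in polyspectra. The conclusion of [15] asks for an analogue of the all-pass filter that preserves these as well. The same issue arises for surrogate data. Phase randomization [22] keeps the periodogram, and constrained randomization [19] tries to keep further statistics by numerical search. Resampling long blocks [14] keeps dependence of every order, but does so by copying the data. Work on locally private time series, such as [5] and [12], concerns estimation of the ordinary spectrum.

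Dinur and Nissim [6] showed that too many accurate statistics permit reconstruction of a database, and [13] extended this to $k$-way marginals. In these attacks the statistics are linear in the unknowns, the other attributes being known. In a lagged product every factor is unknown. In signal processing, [2] shows that about $T$ exact linear measurements of a high-order spectrum determine a generic signal. That result does not address short lags or errors comparable to the sampling error.

The closest probabilistic result known to us is [1]. For $n$ independent isotropic Gaussian vectors of dimension $L$, it shows that the $k$th sample moment tensor deviates from its mean, in operator norm, by order $\sqrt{L/n}+L^{k/2}/n$. The two terms balance at $n=L^{k-1}$, which is also the order of the capacity of higher-order associative memories [16]. The windows of a time series overlap and have dependent entries, so these results do not apply to them.

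We answer the question of [15] with a threshold that has no logarithmic gap (Theorem 1). Our second contribution is a rigidity theorem: above the threshold, the only higher-order all-pass transformations are piecewise delays, up to sign (Theorem 3). This leads to complete disclosure to an attacker with an auxiliary series (Theorem 4). Both theorems have optimal constants for white noise.

The negative results all follow from one identity (Proposition 2), which we prove by a transport argument. It borrows Gaussian smoothing of a test vector, as in [25], and the use of mutual information to control data-dependent choices, as in [18]. The mechanism below the threshold uses standard ingredients.

## 2 A Higher-Order Privacy-Utility Framework for Time Series

Let $\{X_t\}$ be the sensitive series and $X=(X_1,\dots,X_T)$ the sample. The order $k\ge3$ is fixed. Limits are taken as $T\to\infty$, with $L\to\infty$ and $L=o(T)$. We set $n=T-L+1$ and write windows in lower case:
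$$x_s=(X_s,\dots,X_{s+L-1}),\qquad 1\le s\le n.$$
The Euclidean norm is $|\cdot|$ and the backshift operator is $B$. The autocovariances and spectral density are $\gamma_X$ and $f_X$, normalized so that $f=1$ for white noise of variance one. *White* means uncorrelated, not necessarily independent. The series $\{W_t\}$ and $\{W'_t\}$ are standard Gaussian white noises, independent of each other and of the data. Constants $C$ may depend on $k$ and on the laws of the series, but not on $T$ or on how a release is coupled to the data.

**Definition (Short memory).** A strictly stationary scalar or vector series has *short memory* if it has mean zero, finite moments of all orders, and joint cumulants of each order that are absolutely summable over the lags.

This is the classical setting for polyspectra [3]. The property is preserved by absolutely summable filters and by adjoining independent short-memory series. We assume the following throughout.

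**(A1)** The series $\{X_t\}$ has short memory, variance one, and $f_X>0$ everywhere.

**(A2)** There are $\sigma\ge0$ and $K<\infty$ such that, for every $T$, the law $\nu_T$ of $X+\sigma W$ satisfies Talagrand's inequality
$$\mathcal W_2^2(\nu,\nu_T)\le K\,\mathrm{KL}(\nu\,\|\,\nu_T)\quad\text{for all laws }\nu\text{ on }\mathbb R^T.$$
Here $\mathcal W_2^2$ is the least mean squared Euclidean distance over couplings, and $\mathrm{KL}$ is relative entropy.

**Remark (Scope).** Talagrand's inequality holds for Gaussian and strongly log-concave laws and passes to products with the same constant [21, 17]. A $c$-Lipschitz map multiplies the constant by at most $c^2$, and weak limits preserve it [7, Lemmas 2.1 and 2.2]. After standardization, and provided $f_X>0$, the assumptions therefore cover:

- Gaussian series with summable autocovariances.
- Linear processes with summable coefficients and bounded i.i.d. innovations, which may be discrete. Indeed, if $|\varepsilon|\le b<\sigma$, the negative log-density of $\varepsilon+\sigma W_0$ has second derivative at least $\sigma^{-2}-b^2\sigma^{-4}>0$.
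- Autoregressions $X_t=g(X_{t-1})+\varepsilon_t$ with $g$ a strict contraction and Gaussian innovations. See [7, Corollary 3.5] for (A2) and [24] for the cumulants.

### 2.1 Post-privatization utility at order $k$

For each $k$-element set $A\subset\{0,\dots,L-1\}$, define the sample moment and its centered version by
$$m_X(A)=\frac1n\sum_{s=1}^n\prod_{a\in A}X_{s+a},\qquad \bar m_X=m_X-Em_X.$$
We equip such arrays with the inner product
$$\langle m,m'\rangle=n\binom Lk^{-1}\sum_A m(A)m'(A)$$
and its norm $\|\cdot\|$. Lemma 6 below gives $E\|\bar m_X\|^2\to\sum_h\gamma_X(h)^k$. This limit is positive, being the $k$-fold convolution of $f_X$ at zero.

A *release* $R=R_T$ is any random element of a Polish space, jointly distributed with the data. It may be a series, a table or a fitted model.

**Definition (Degradation and utility).** For a series $Y$ and a release $R$, set
$$\mathcal D(Y)=\frac{E\|m_Y-m_X\|^2}{E\|\bar m_X\|^2},\qquad \mathcal U(R)=\frac{E\|E[\bar m_X\mid R]\|^2}{E\|\bar m_X\|^2}.$$

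The degradation $\mathcal D$ is an order-$k$ version of the statistic $D_{ACF}$ of [15], in units of sampling variance. The utility $\mathcal U$ is the $R^2$ of the best prediction of the sample moments from the release, so $\mathcal U(Y)\ge1-\mathcal D(Y)$. Both concern the sample at hand, as discussed for autocovariances in [11]. An independent simulation from the true law has $\mathcal D=2$ and $\mathcal U=0$.

### 2.2 Incremental privacy against arbitrary attacks

**Definition (Leakage and attack error).** For a release $R$ and an auxiliary series $\{Z_t\}$, set
$$\mathcal I(R)=\frac{I(X;R)}T,\qquad \mathcal E(R,Z)=\frac1T\sum_{u=1}^TE\operatorname{Var}(X_u\mid R,\{Z_t\}),$$
where $I$ is mutual information. We write $\mathcal E(Z)$ when nothing is released.

The incremental privacy of [15] is the version of $\mathcal E(R,Z)/\mathcal E(Z)$ in which predictions are linear and use only the contemporaneous released value. We allow every attack.

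A *surrogate* is a short-memory series $\{Y_t\}$ of variance one whose law does not depend on $T$. Its joint law with $\{X_t\}$ is arbitrary and may depend on $T$. Thus the map from $X$ to $Y$ may be nonlinear, randomized, nonlocal and time varying.

**Definition (Novelty).** The novelty of a surrogate is
$$\mathcal N(Y)=\frac1{nL}\sum_{t=1}^nE\min_{1\le s\le n,\ \varsigma=\pm1}|y_t-\varsigma x_s|^2.$$

Novelty near zero means that almost every window of $Y$ nearly copies some window of $X$, up to sign. Novelty near two means that almost every window of $Y$ is nearly orthogonal to all windows of $X$.

### 2.3 The privacy-utility threshold

**Theorem 1.**

*(a) If $L^{k-1}/T\to0$, there is a mechanism whose output $\hat X$ has exactly the law of $X$ and satisfies $\mathcal D(\hat X)\to0$ and $\mathcal I(\hat X)\to0$.*

*(b) If $L^{k-1}\ge cT$ for some $c>0$, every release satisfies*
$$\mathcal U(R)\le C\sqrt{\mathcal I(R)}+o(1),$$
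*where $C$ also depends on $c$.*

*Consequently, releases with $\mathcal I(R)\to0$ and $\liminf\mathcal U(R)>0$ exist if and only if $L^{k-1}/T\to0$.*

The critical lag is $\sqrt T$ for the bispectrum and $T^{1/3}$ for the trispectrum. A lag-window estimate of the $k$th order spectrum has variance of order $L^{k-1}/T$ [4], so the condition for privacy is the classical bandwidth condition for consistency. For $k=2$ the ratio $L^{k-1}/T$ cannot diverge, and the rigidity described below has no second-order counterpart.

The main tool compares the moments of two series through their window correlations. Put
$$\rho_{st}=\frac{x_s\cdot y_t}L,\qquad r_t=\max_{1\le s\le n}|\rho_{st}|,\qquad \tau=L^{-1/8}.$$

**Proposition 2.** *Suppose $T\le L^q$ for a fixed $q$, and let $Y$ be a surrogate. There are numbers $0\le\iota\le\min\{1,\,2\mathcal I(Y)+o(1)\}$ such that*
$$\Big|E\langle\bar m_X,\bar m_Y\rangle-\frac1nE\sum_{(s,t):\,|\rho_{st}|>\tau}\rho_{st}^k\Big|\le C\Big(\frac{\iota\,T}{L^{k-1}}\Big)^{1/2}+o(1)\tag{1}$$
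*and*
$$\frac1n\sum_{t=1}^nEr_t\le C\sqrt\iota+o(1).\tag{2}$$

Above the threshold, then, agreement of sample moments can come only from windows that resemble each other. No coupling can accumulate it from the many small correlations.

### 2.4 Rigidity and disclosure above the threshold

**Theorem 3.** *Suppose $L^{k-1}/T\to\infty$. Every surrogate with $f_Y=f_X$ satisfies*
$$\mathcal N(Y)\le C\,\mathcal D(Y)+o(1),$$
*where $C$ depends only on $k$ and $f_X$. If $\{X_t\}$ is white, one may take $C=1$.*

The hypothesis $f_Y=f_X$ is exactly the guarantee of an all-pass filter. Adding order-$k$ utility forces the surrogate to be assembled from pieces of the data.

The theorem also constrains arbitrary releases. An attacker who knows the model can draw $Y$ from the conditional law of $\{X_t\}$ given $R$. This is a surrogate with $\mathcal D(Y)=2(1-\mathcal U(R))$. A release of utility near one thus reveals segments of the data, though not necessarily their dates. An auxiliary series supplies the dates.

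**Theorem 4.** *Suppose $L^{k-1}/T\to\infty$.*

*(a) Let $\{X_t,Z_t\}$ have short memory, with $\operatorname{Cov}(X_j,Z_0)\ne0$ for some $j$. Every release, even one designed with knowledge of $\{Z_t\}$, satisfies*
$$\mathcal E(R,Z)\le C\,(1-\mathcal U(R))+o(1).$$

*(b) Let $\{X_t\}$ be white and $Z_t=X_t+N_t$, where $\{N_t\}$ has short memory and is independent of $(\{X_t\},R)$. Whatever the variance of $N_t$,*
$$\mathcal E(R,Z)+\mathcal U(R)\le1+o(1).$$

**Remark (An explicit attack).** In (b), suppose the release is itself a white surrogate $Y$. The attacker computes $\hat\rho_{st}=z_s\cdot y_t/L$ and estimates each window by
$$\hat x_s=\sum_{t:\,|\hat\rho_{st}|>\tau/2}\hat\rho_{st}\,y_t.\tag{3}$$
This takes polynomial time and needs no further knowledge of the model. The proof shows that its mean squared error per observation is at most $\mathcal D(Y)/2+o(1)$.

## 3 A Private Mechanism Below the Threshold

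Let $\mathcal H$ be the set of lag vectors $\mathbf h=(h_1,\dots,h_j)$ with $1\le j\le k$ and $0=h_1\le\dots\le h_j<L$. It includes lower orders and repeated lags, and its size $H$ is at most $kL^{k-1}$. Put $\eta=(H/n)^{1/4}$. The mechanism has three steps.

1. Compute $S_X(\mathbf h)=n^{-1}\sum_{s=1}^n\prod_iX_{s+h_i}$ for $\mathbf h\in\mathcal H$.
2. Add independent $N(0,\eta^2/n)$ noise to each entry, obtaining $\tilde S$.
3. Draw $\{\hat X_t\}$ from the conditional law of $\{X_t\}$ given $\tilde S$, and release $\hat X=(\hat X_1,\dots,\hat X_T)$.

**Theorem 5.** *Suppose $L^{k-1}/T\to0$, so that $\eta\to0$.*

*(a) The output has the law of $X$, and $\mathcal D(\hat X)\le C(\eta^2+L/T)$. For every $c\in\mathbb R^{\mathcal H}$,*
$$E\{c\cdot(S_{\hat X}-S_X)\}^2\le4\eta^2|c|^2/n.$$

*(b) We have $\mathcal I(\hat X)\le C\eta^2$. If $T\le L^q$ for a fixed $q$, then $\mathcal N(\hat X)\to2$.*

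*(c) For every $\{Z_t\}$ jointly stationary with $\{X_t\}$,*
$$\liminf_{T\to\infty}\mathcal E(\hat X,Z)\ge\lim_{\delta\downarrow0}E\operatorname{Var}\big(X_0\mid\{Z_t\},\{\sqrt\delta X_t+W_t\}\big).$$

*(d) If the data lie in $[-b,b]$ with $b\ge1$, the mechanism is $2kb^k\eta$-Gaussian differentially private, in the sense of [8], for changes of one observation.*

By (c), the release is worth no more than a look at the series through arbitrarily strong noise. For example, take $Z_t=\sqrt vX_t+W'_t$. The extra look amounts to replacing $v$ by $v+\delta$, and $\mathcal E(Z)$ is monotone in $v$. Hence $\mathcal E(\hat X,Z)\to\mathcal E(Z)$ for all but countably many $v>0$. Above the threshold, the same attacker attains error tending to zero from any release of utility tending to one.

**Remark (Unknown law).** Step 3 uses the law of the series. If it is unknown, put $\tilde m(A)=\tilde S(A-\min A)$ and choose $\hat X$ to minimize $\|m_{\hat X}-\tilde m\|$ to within $\eta$. Since $X$ is a candidate,
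$$\|m_{\hat X}-m_X\|\le2\|\tilde m-m_X\|+\eta.$$
The bounds on $\mathcal D$ and $\mathcal I$, and parts (c) and (d), follow as before. The output need no longer have the law of $X$.

## 4 Illustrations

Both examples assume $L^{k-1}/T\to\infty$.

**Example 1 (Linear all-pass filters).** Let $\{X_t\}$ be white and $Y_t=\sum_j\psi_jX_{t-j}$, where the filter is all-pass and absolutely summable. The window correlations are uniformly close to $\psi_{t-s}$, so
$$E\langle\bar m_X,\bar m_Y\rangle\to\sum_j\psi_j^k,\qquad \mathcal N(Y)\to2\big(1-\max_j|\psi_j|\big).$$
Here rigidity reduces to $\sum_j\psi_j^k\le\max_j|\psi_j|$ for a unit vector $\psi$. Inequalities of this kind underlie blind deconvolution [9, 20]. Theorem 3 extends that principle from linear filters to arbitrary couplings.

**Example 2 (The constants are optimal).** Let $\{X_t\}$ be i.i.d. Form $Y$ by keeping the first $\lfloor uT\rfloor$ observations and replacing the others by fresh draws. Then
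$$\mathcal U(Y)\to u,\qquad \mathcal D(Y)\to2(1-u),\qquad \mathcal N(Y)\to2(1-u),$$
so equality holds in Theorem 3. If $N_t$ is i.i.d. Gaussian, then $\mathcal E(Y,Z)\to(1-u)E\operatorname{Var}(X_0\mid Z_0)$. This approaches $1-u$ as the noise variance grows, so Theorem 4(b) is sharp too. In the limit of a weakly informed attacker, no mechanism improves on publishing part of the series verbatim and suppressing the rest.

## 5 Conclusion

We have determined how far the idea of all-pass filtering extends beyond second order.

- Sample moments of order $k$ can be preserved with vanishing leakage exactly when $L^{k-1}=o(T)$.
- In that range the surrogate can have the law of the original series, and hence all its polyspectra.
- When $L^{k-1}/T\to\infty$, a surrogate that preserves the spectrum and these moments must copy the data.
- In the latter range any release that preserves the moments discloses the path to the holder of a correlated series.

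Two questions remain open. We have not found the exact trade-off when $L^{k-1}/T$ has a finite positive limit. We also make no claim that the synthesis step of Section 3, or the conditional sampling used to attack a general release, is computationally efficient.

## Appendix A.

**Lemma 6.** *Let $\{P_t\}$ have short memory.*

*(i) Let $\xi_a$ be a product of $r$ components of the series at times $a+h_1,\dots,a+h_r$, and let $|c_a|\le1$. For every $p$, the $L^p$ norm of $\sum_{a=1}^\ell c_a(\xi_a-E\xi_a)$ is at most $C_{p,r}\sqrt\ell$, uniformly in the lags and weights.*

*(ii) For scalar $P$, $\ \sum_{0\le a_1,\dots,a_{2k}<L}|E\,P_{a_1}\cdots P_{a_{2k}}|\le CL^k$.*

*(iii) For scalar $P$, $\ E\|\bar m_P\|^2\to\sum_h\gamma_P(h)^k$.*

*Proof.* We use the Leonov–Shiryaev formula [3, Theorem 2.3.2]. Write the factors of several products as the rows of a table. The joint cumulant of the products is the sum, over partitions of the table that connect all rows, of the product of the cumulants of the blocks.

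(i) Apply the formula to $\xi_{a_1},\dots,\xi_{a_j}$, and fix a partition and $a_1$. Order the blocks so that each meets the first row or a row met by an earlier block. Working backwards, sum over the indices of the rows that each block introduces. Each such sum is bounded by the $\ell^1$ norm of a cumulant. Summing finally over $a_1$ shows that every cumulant of the weighted sum is $O(\ell)$. Its even central moments of order $p$ are therefore $O(\ell^{p/2})$.

(ii) Expand the moment in cumulants. Singleton blocks vanish, so there are at most $k$ blocks. Each contributes $O(L)$ to the sum.

(iii) For $A=\{a_1<\dots<a_k\}$,
$$n\operatorname{Var}m_P(A)=\sum_{|h|<n}\Big(1-\frac{|h|}n\Big)\operatorname{Cov}\Big(\prod_iP_{a_i},\prod_iP_{a_i+h}\Big).$$
The partition pairing each $a_i$ with $a_i+h$ contributes $\gamma_P(h)^k$ to the covariance. For any other partition without singletons, the product of cumulants is a summable function of the time differences within blocks.

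These differences fix a nontrivial linear form in $(a_1,\dots,a_k)$. This is clear if a block has two entries in one row. Otherwise the partition pairs $a_i$ with $a_{\pi(i)}+h$ for a permutation $\pi\ne\mathrm{id}$. For $j=\pi(i)\ne i$, the differences then fix $a_i-2a_j+a_{\pi(j)}$.

Given $A$, a block meeting both rows fixes $h$. So each value of the differences arises from at most $L^{k-1}$ pairs $(A,h)$. After averaging over $A$, these partitions contribute $O(1/L)$. ∎

**Typical events.** Suppose $T\le L^q$, and set $\epsilon=1/100$ and $\theta=L^{\epsilon-1/2}$. Call an event *typical* if its complement has probability $O(L^{-p})$ for every $p$. If $\{P_t,Q_t\}$ has short memory, then typically, for all $|u|\le2T$ and $1\le s,t\le n$,
$$|P_u|\le L^\epsilon,\qquad \Big|\frac{p_s\cdot q_t}L-\operatorname{Cov}(P_s,Q_t)\Big|\le\theta,\qquad \sup_\lambda\Big|\sum_{a=0}^{L-1}P_{t+a}e^{ia\lambda}\Big|^2\le L^{1+\epsilon}.\tag{4}$$
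This follows from Lemma 6(i), Markov's inequality and a union bound. For the supremum, use a grid of $L^2$ frequencies and the derivative bound $L^{2+\epsilon}$.

Every variable that we estimate on a typical event has second moment bounded by a fixed power of $L$. By Cauchy–Schwarz, its expectation off that event is $o(1)$. We use this without further comment.

For a surrogate $Y$, we may apply (4) to $X$ and $Y$ separately, though not to the pair. Typically $r_t\le1+\theta$ for all $t$, and
$$\min_{s,\varsigma}|y_t-\varsigma x_s|^2/L=2-2r_t+O(\theta).\tag{5}$$
With $\Gamma_X=\sum_h|\gamma_X(h)|$, we also typically have, for all $t$,
$$\sum_{s:\,|\rho_{st}|>\tau/4}\rho_{st}^2\le\Gamma_X+o(1),\qquad \#\{s:|\rho_{st}|>\tau/4\}\le CL^{1/4}.\tag{6}$$

To prove (6), take any set $J$ of at most $L^{1/3}$ indices. The Gram matrix $(x_s\cdot x_{s'}/L)_{s,s'\in J}$ has absolute row sums, and hence operator norm, at most $\Gamma_X+L^{1/3}\theta$. Thus
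$$\sum_{s\in J}\rho_{st}^2\le(\Gamma_X+L^{1/3}\theta)\,|y_t|^2/L\le\Gamma_X+o(1).$$
Since $L^{1/3}\tau^2\to\infty$, fewer than $\lfloor L^{1/3}\rfloor$ indices can have $|\rho_{st}|>\tau/4$. Taking $J$ to be the set of these indices proves (6). The same statement holds with $X$ and $Y$ exchanged.

**Lemma 7.** *Let $e_k$ be the $k$th elementary symmetric polynomial, with $k\ge3$. For $\mathbf a,\mathbf b\in\mathbb R^L$, put $\alpha=|\sum_ia_i|+|\mathbf a|$, $\beta=|\mathbf b|$ and $d=\sum_ib_i$. Then*
$$\Big|k!\{e_k(\mathbf a+\mathbf b)-e_k(\mathbf a)-\nabla e_k(\mathbf a)\cdot\mathbf b\}-d^k\Big|\le C_k(\alpha+\beta)(\alpha+\beta+|d|)^{k-3}(\beta^2+d^2).$$

*Proof.* By Newton's identities, $k!\,e_k(\mathbf a+\mathbf b)$ is a linear combination, with coefficients independent of $L$, of products of the sums $p_{uv}=\sum_ia_i^ub_i^v$ of total degree $k$. The product $p_{01}^k=d^k$ has coefficient one. The two subtracted terms inside the braces remove exactly the products of degree zero or one in $\mathbf b$.

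We have $|p_{10}|\le\alpha$. Hölder's inequality gives $|p_{uv}|\le\alpha^u\beta^v$ when $u+v\ge2$. Each remaining product is therefore bounded by $\alpha^i\beta^j|d|^l$, where $i+j+l=k$, $j+l\ge2$ and $i+j\ge1$.

Extract a factor $\alpha$ if $i\ge1$, and a factor $\beta$ otherwise. Since $k\ge3$, at least two factors from $\{\beta,|d|\}$ remain. Bound their product by $\beta^2+d^2$, and each of the other $k-3$ factors by $\alpha+\beta+|d|$. ∎

### Proof of Proposition 2

For $\xi\in\mathbb R^T$ and $v=(v_0,\dots,v_{L-1})$, define
$$G(\xi,v)=\frac{k!}{L^k}\sum_{s=1}^n\sum_A\prod_{a\in A}\xi_{s+a}v_a.$$
This polynomial is affine in each coordinate. If $X^{\rm ind}$ is an independent copy of $X$, then
$$E\langle\bar m_X,\bar m_Y\rangle=\frac{c_L}n\sum_{t=1}^n\Delta_t,\qquad \Delta_t=EG(X,y_t)-EG(X^{\rm ind},y_t),\tag{7}$$
where $c_L=L^k/\{k!\binom Lk\}\to1$. Fix $t$. All estimates below are uniform in $t$.

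*Step 1: decoupling.* Put $U=X+\sigma W$ and $V=y_t+w'_t$, and let $\iota_t=I(X;V)/L$. Data processing and the Gaussian maximum entropy bound give
$$I(U;V)\le L\iota_t\le I(y_t;V)\le\tfrac L2\log2.$$
For each value $v$, couple the law of $U$ given $V=v$ optimally with $\nu_T$. The couplings can be chosen measurably [23, Corollary 5.22]. This produces a vector $\tilde U$ with law $\nu_T$ that is independent of $V$. By (A2), the difference $D=U-\tilde U$ satisfies
$$E|D|^2\le K\,I(U;V)\le KL\iota_t.\tag{8}$$
Adding independent centered noise to the coordinates does not change the mean of a polynomial that is affine in each of them. Therefore
$$\Delta_t=E\{G(U,V)-G(\tilde U,V)\}.$$

For each $s$, apply Lemma 7 to the vectors with entries $\tilde U_{s+a}V_a/L$ and $D_{s+a}V_a/L$. Denote the associated quantities by $\alpha_s,\beta_s,d_s$. Summing over $s$ gives
$$G(U,V)-G(\tilde U,V)=\nabla_\xi G(\tilde U,V)\cdot D+\sum_sd_s^k+\Omega,\tag{9}$$
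where $|\Omega|$ is at most the sum of the bounds in that lemma.

*Step 2: the linear term.* We can write
$$\frac{\partial G}{\partial\xi_u}(\tilde U,V)=\frac{k!}{L^k}\sum_A\zeta_{u,A}\prod_{a\in A}V_a,$$
where $\zeta_{u,A}$ is a sum of at most $k$ products of $k-1$ entries of $\tilde U$. In particular $E\zeta_{u,A}^2\le C$. By independence and Lemma 6(ii),
$$E\Big(\frac{\partial G}{\partial\xi_u}(\tilde U,V)\Big)^2\le CL^{-2k}\sum_{A,A'}\Big|E\prod_{a\in A}V_a\prod_{a\in A'}V_a\Big|\le CL^{-k}.$$
Sum over $u\le T$ and use (8) with Cauchy–Schwarz to obtain
$$E|\nabla_\xi G(\tilde U,V)\cdot D|\le C(\iota_tT/L^{k-1})^{1/2}.\tag{10}$$

*Step 3: the nonlinear terms.* We have
$$L(d_s-\rho_{st})=x_s\cdot w'_t+\sigma w_s\cdot V-\tilde u_s\cdot V.$$
Each inner product on the right is between windows of independent short-memory series. Thus (4) shows that typically, for all $s$,
$$|d_s-\rho_{st}|\le C\theta,\qquad |d_s|\le2,\qquad \alpha_s+\beta_s\le CL^{2\epsilon-1/2},\qquad |V|^2\le3L.\tag{11}$$
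The sequence $d_s=L^{-1}\sum_aD_{s+a}V_a$ is a convolution. Parseval's identity and the last bound in (4) give $\sum_sd_s^2\le L^{\epsilon-1}|D|^2$. Also,
$$\sum_s\beta_s^2\le L^{-2}|V|^2|D|^2\le3|D|^2/L.$$
Hence typically $|\Omega|\le CL^{3\epsilon-1/2}|D|^2/L$.

If $|\rho_{st}|\le\tau$, then $|d_s|\le2\tau$. These indices contribute at most $C\tau L^\epsilon|D|^2/L$ to $\sum_s|d_s|^k$. By (6) there are at most $CL^{1/4}$ other indices, and for each of them $|d_s^k-\rho_{st}^k|\le C\theta$. Since $E|D|^2/L\le K$,
$$E\Big|\sum_sd_s^k+\Omega-\sum_{s:\,|\rho_{st}|>\tau}\rho_{st}^k\Big|\le C\big(L^{3\epsilon-1/2}+L^{\epsilon-1/8}+L^{\epsilon-1/4}\big)+o(1)=o(1).$$

Set $\iota=n^{-1}\sum_t\iota_t\le1$. Combining the last display with (7), (9), (10) and Jensen's inequality proves (1). The factor $c_L$ is harmless because, by (6), the sum of the large correlations has bounded expectation.

Next, $|d_s|\le|D||V|/L$. By (11), typically $r_t\le\sqrt3\,|D|/\sqrt L+C\theta$. Together with (8), this proves (2).

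*Step 4: the bound on $\iota$.* Let $h_j$ be the differential entropy of $j$ consecutive values of $\{Y_t+W'_t\}$. It is subadditive and lies between $\frac j2\log(2\pi e)$ and $\frac j2\log(4\pi e)$. Hence $h_j/j$ converges to its finite infimum $h_\infty$.

Consider the indices $t\le n$ in one residue class modulo $L$, and let $M$ be their number. Their windows tile an interval of length $ML$. Subadditivity of entropy conditional on $X$, followed by data processing, gives
$$\sum_tI(X;y_t+w'_t)\le Mh_L-h_{ML}+I(X;Y)\le M(h_L-Lh_\infty)+I(X;Y).$$
Sum over the $L$ classes and divide by $nL$ to obtain
$$\iota\le h_L/L-h_\infty+I(X;Y)/n\le2\mathcal I(Y)+o(1).\qquad∎$$

### Proof of Theorem 1

Part (a) is contained in Theorem 5, proved below.

For (b), let $\{Y_t\}$ be a conditionally independent copy of $\{X_t\}$ given $R$. It is a surrogate, $\mathcal I(Y)\le\mathcal I(R)$, and
$$E\langle\bar m_X,\bar m_Y\rangle=\mathcal U(R)\,E\|\bar m_X\|^2.\tag{12}$$
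Eventually $T\le L^k$, so Proposition 2 applies. By (6), typically
$$\sum_{s:\,|\rho_{st}|>\tau}|\rho_{st}|^k\le Cr_t.$$
Thus (1) and (2) bound (12) by $C\sqrt\iota+o(1)$. This proves (b), since $E\|\bar m_X\|^2$ has a positive limit.

If $L^{k-1}/T$ does not tend to zero, applying (b) along a subsequence gives the final assertion. ∎

### Proof of Theorem 3

*White series.* Here $\Gamma_X=1$. By (6), typically
$$\sum_{s:\,|\rho_{st}|>\tau}\rho_{st}^k\le(1+o(1))\,r_t^{k-2}\le r_t+o(1).$$
Both $E\|\bar m_X\|^2$ and $E\|\bar m_Y\|^2$ tend to one. Hence (1) and (5) give
$$E\|\bar m_Y-\bar m_X\|^2\ge2-\frac2n\sum_tEr_t-o(1)=\mathcal N(Y)-o(1).\tag{13}$$
The left side is bounded and is at most $E\|m_Y-m_X\|^2$. The theorem follows with $C=1$.

*Whitening.* In general, let $\phi$ and $\psi$ be the filters with frequency responses $f_X^{-1/2}$ and $f_X^{1/2}$. By the Wiener–Lévy theorem, $c_\phi=\sum_j|\phi_j|$ and $c_\psi=\sum_j|\psi_j|$ are finite. The series $X^\circ=\phi(B)X$ and $Y^\circ=\phi(B)Y$ are white and have short memory.

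The series $X^\circ+c_\phi\sigma W$ has the law of $\phi(B)(X+\sigma W)$ plus an independent Gaussian series with bounded spectral density $\sigma^2(c_\phi^2-1/f_X)$. Truncate $\phi$, and use the stability of Talagrand's inequality under products, Lipschitz maps and weak limits. This shows that $X^\circ$ satisfies (A2). So (13) applies to $(X^\circ,Y^\circ)$. We denote the novelty of this pair by $\mathcal N^\circ$.

*Transfer of moments.* For $\mathbf j\in\mathbb Z^k$ and $A=\{a_1<\dots<a_k\}$, set
$$(\Phi_{\mathbf j}m)(A)=m(\{a_1-j_1,\dots,a_k-j_k\})$$
if $0\le a_1-j_1<\dots<a_k-j_k<L$, and set it to zero otherwise. Each $\Phi_{\mathbf j}$ is a contraction. Hence $\Phi=\sum_{\mathbf j}\phi_{j_1}\cdots\phi_{j_k}\Phi_{\mathbf j}$ has norm at most $c_\phi^k$.

Expanding the filters gives
$$\bar m_{X^\circ}-\Phi\bar m_X=\sum_{\mathbf j}\phi_{j_1}\cdots\phi_{j_k}\,\mu_{\mathbf j}.$$
Here $\mu_{\mathbf j}(A)$ is the centered average of $\prod_iX_{s+a_i-j_i}$ if $A$ fails the condition above, and is zero otherwise. By Lemma 6(i), $E\|\mu_{\mathbf j}\|^2$ is at most $C$ times the fraction of sets that fail. That fraction tends to zero for each fixed $\mathbf j$.

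Minkowski's inequality and dominated convergence give $E\|\bar m_{X^\circ}-\Phi\bar m_X\|^2\to0$, and likewise for $Y$. Thus (13) yields
$$\mathcal N^\circ\le c_\phi^{2k}\,E\|\bar m_Y-\bar m_X\|^2+o(1).\tag{14}$$

*Transfer of windows.* For each $t$, let $(s,\varsigma)$ minimize $|y^\circ_t-\varsigma x^\circ_s|$. Then
$$y_t-\varsigma x_s=\sum_j\psi_j\,(y^\circ_{t-j}-\varsigma x^\circ_{s-j}).$$
Let $\kappa_{jt}$ be the positive part of $|y^\circ_{t-j}-\varsigma x^\circ_{s-j}|-|y^\circ_t-\varsigma x^\circ_s|$. For fixed $j$, the two vectors share all but $|j|$ entries. So typically $\kappa_{jt}\le2\sqrt{|j|}L^\epsilon$, and $\sup_tE\kappa_{jt}^2/L\to0$.

For every $j$ we also have $\kappa_{jt}\le|y^\circ_{t-j}|+\max_{1\le s\le n}|x^\circ_{s-j}|$. Stationarity and (4) then give $E\kappa_{jt}^2\le CL$ uniformly in $j$ and $t$. Minkowski's inequality and dominated convergence yield
$$\mathcal N(Y)^{1/2}\le c_\psi(\mathcal N^\circ)^{1/2}+o(1).$$
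With (14), this proves the theorem for $C=c_\psi^2c_\phi^{2k}\sum_h\gamma_X(h)^k$. ∎

### Proof of Theorem 4

(a) Let $\{Y_t\}$ be a conditionally independent copy of $\{X_t\}$ given $(R,\{Z_t\})$. Then $\{Y_t,Z_t\}$ has the law of $\{X_t,Z_t\}$. Extra conditioning can only increase utility, so $\mathcal D(Y)\le2(1-\mathcal U(R))$. Theorem 3 gives
$$\mathcal N(Y)\le C(1-\mathcal U(R))+o(1).\tag{15}$$

Put $c_j=\operatorname{Cov}(X_j,Z_0)$ and $Z^*_t=\sum_jc_jZ_{t-j}$. Then
$$\operatorname{Cov}(X_s,Z_t^*)=g(s-t),\qquad g(h)=\sum_jc_jc_{j+h}.$$
A nonzero square-summable sequence is not proportional to a nontrivial shift of itself. Hence $|g(h)|<g(0)$ for $h\ne0$. Since $g(h)\to0$ as $|h|\to\infty$, the gap $g_*=g(0)-\sup_{h\ne0}|g(h)|$ is positive.

Apply (4) to $\{X_t,Z_t^*\}$ and to $\{Y_t,Z_t^*\}$. Typically, whenever $(s,\varsigma)\ne(t,1)$,
$$(y_t-\varsigma x_s)\cdot z_t^*/L\ge g_*-2\theta.$$
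By Cauchy–Schwarz, $|y_t-\varsigma x_s|^2\ge L/C$ for all these pairs. Typically we also have $|y_t-x_t|^2\le5L$. Whichever pair attains the minimum, it follows that
$$|y_t-x_t|^2\le C\min_{s,\varsigma}|y_t-\varsigma x_s|^2.$$

Finally, $E(Y_u-X_u)^2=2E\operatorname{Var}(X_u\mid R,\{Z_t\})\le2$. All but $2L$ of the times $u$ lie in exactly $L$ windows. Averaging over $t$ gives $2\mathcal E(R,Z)\le C\mathcal N(Y)+o(1)$, and (15) completes the proof of (a).

(b) First let $Y$ be any white surrogate such that $\{N_t\}$ is independent of $\{X_t,Y_t\}$. By (4) applied to $\{N_t,Y_t\}$, typically $|\hat\rho_{st}-\rho_{st}|\le\theta$ for all $s,t$. The index set $J_s$ in (3) therefore satisfies
$$\{t:|\rho_{st}|>\tau\}\subset J_s\subset\{t:|\rho_{st}|>\tau/4\}.$$
By (6) with the series exchanged, $|J_s|\le CL^{1/4}$ and $\sum_{t\in J_s}\rho_{st}^2\le1+o(1)$. The Gram matrix $(y_t\cdot y_{t'}/L)_{t,t'\in J_s}$ is within $CL^{1/4}\theta=o(1)$ of the identity in operator norm. Also $\sum_{t\in J_s}(\hat\rho_{st}-\rho_{st})^2=o(1)$.

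Expanding the square, we obtain, typically and uniformly in $s$,
$$\frac{|x_s-\hat x_s|^2}L=1-\sum_{t\in J_s}\rho_{st}^2+o(1)\le1-\sum_{t:\,|\rho_{st}|>\tau}\rho_{st}^k+o(1).$$
By (1),
$$\frac1{nL}\sum_sE|x_s-\hat x_s|^2\le1-E\langle\bar m_X,\bar m_Y\rangle+o(1).\tag{16}$$
The right side is at most $\mathcal D(Y)/2+o(1)$, which proves the remark following the theorem.

For a general release, draw $Y$ from the conditional law of $\{X_t\}$ given $R$, using fresh randomness. By (12), the right side of (16) is $1-\mathcal U(R)+o(1)$. Each $\hat x_s$ is a randomized function of $(R,\{Z_t\})$, so its error is at least that of the conditional mean. The left side of (16) is therefore at least $\mathcal E(R,Z)-O(L/T)$. ∎

### Proof of Theorem 5

(a) The pairs $(X,\tilde S)$ and $(\hat X,\tilde S)$ have the same law. Hence $\hat X$ has the law of $X$, and both $c\cdot(\tilde S-S_X)$ and $c\cdot(\tilde S-S_{\hat X})$ have second moment $\eta^2|c|^2/n$. The triangle inequality gives the displayed bound.

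The difference $m_X(A)-S_X(A-\min A)$ is $n^{-1}$ times the difference of two sums of fewer than $L$ products, and the two sums have equal means. By Lemma 6(i), its second moment is at most $CL/n^2$. The same holds for $\hat X$. Therefore $\mathcal D(\hat X)\le C(\eta^2+L/T)$.

(b) By data processing, the Gaussian maximum entropy bound and Lemma 6(i),
$$I(X;\hat X)\le I(X;\tilde S)\le\sum_{\mathbf h\in\mathcal H}\frac12\log\Big(1+\frac{n\operatorname{Var}S_X(\mathbf h)}{\eta^2}\Big)\le\frac{CH}{\eta^2}=Cn\eta^2.$$
The claim about novelty follows from (2) and (5).

(c) Let $V_\delta=\sqrt\delta X+W$. The I-MMSE identity [10] states that, for a square-integrable random vector $X$,
$$I(X;V_\delta)=\frac12\int_0^\delta E|X-E[X\mid V_v]|^2\,dv.$$
The integrand is nonincreasing in $v$. Applying the identity conditionally gives
$$I(X;V_\delta\mid\{Z_t\})\ge\tfrac{T\delta}2\,\mathcal E(V_\delta,Z),\qquad I(X;V_\delta\mid\hat X,\{Z_t\})\le\tfrac{T\delta}2\,\mathcal E(\hat X,Z).$$
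By the chain rule, the two left sides differ by $I(\hat X;V_\delta\mid\{Z_t\})$. This is at most $I(X;\hat X)$, because the mechanism uses only $X$ and fresh randomness. Consequently,
$$\mathcal E(\hat X,Z)\ge\mathcal E(V_\delta,Z)-2\mathcal I(\hat X)/\delta.$$
By stationarity and further conditioning,
$$\mathcal E(V_\delta,Z)\ge E\operatorname{Var}\big(X_0\mid\{Z_t\},\{\sqrt\delta X_t+W_t\}\big).$$
Let $T\to\infty$ and then $\delta\downarrow0$.

(d) Changing one observation changes at most $k$ products in each $S_X(\mathbf h)$, each by at most $2b^k$. The Euclidean sensitivity of $S_X$ is thus at most $2kb^k\sqrt H/n$. The Gaussian mechanism has privacy parameter equal to its sensitivity divided by the noise standard deviation, and post-processing preserves this guarantee [8]. The parameter is therefore at most $2kb^k\sqrt{H/n}/\eta=2kb^k\eta$. ∎
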